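# A Classification of Fair Transmission Schedules for Privacy-Preserving Multi-robot Rendezvous on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rendezvous protocol of Liu, Kawano and Cao, a robot protects its initial position by perturbing its messages and by staying silent at random, while its neighbors keep using its last broadcast. We ask which patterns of silence this protocol tolerates. The graph is fixed and connected, the weights are symmetric with row sums below one, and every robot transmits infinitely often. The schedule is otherwise arbitrary. Under summable noise, we show that rendezvous can fail only if the graph is bipartite and the robots eventually transmit only all together, with gaps $g_n$ satisfying $\sum_n(1-d)^{g_n}<\infty$, where $d$ is the smallest row sum. On a bipartite graph, every such schedule that is fixed in advance fails almost surely under the protocol's Gaussian noise. We also bound the convergence time in rounds, a round being a period in which every robot transmits. On a non-bipartite graph with $N$ robots and absolute relaxation time $T$, the worst-case number of rounds needed to halve the noise-free disagreement lies between $(T-1)\log 2$ and $O(d^{-3}T\log^3(NT/d))$, however long the silences are.

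**Keywords:** Robot rendezvous, Privacy, Transmission scheduling, Unbounded delays, Relaxation time

## 1. Introduction

A robot that communicates less can reveal less about where it started. Liu, Kawano and Cao [1] made this precise for a rendezvous protocol in which each robot tosses a coin at every step to decide whether to broadcast a noisy copy of its position. Their convergence proof waits for a run of steps in which all robots transmit.

A robot concerned with privacy or battery life may prefer another rule. It might transmit more and more rarely, or in bursts, and a jammer might silence it for long periods. The runs needed in [1] may then never occur, and the information used by its neighbors may become arbitrarily old. This leads to our question: **which patterns of silence actually prevent the robots from meeting?**

### 1.1 Literature Review

The classical criterion for linear iterations to converge under arbitrary asynchrony requires a strict contraction [2], which excludes averaging. Convergence theorems for averaging with outdated information therefore usually assume bounded delays or bounded update intervals [3, 4, 5]. The explicit time bound in [6] grows exponentially with the number of agents and the delay bound. Slowly growing communication intervals are treated in [7].

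These restrictions are motivated by counterexamples. Two agents that exchange positions at rapidly growing intervals can trade places forever; see Bertsekas and Tsitsiklis [3, Chapter 7] and Xiao and Wang [5]. The failing schedules in this paper are the bipartite version of that example. Our main task is to prove that there are no others.

Other work studies asynchronous averaging of *current* values. Chen, Xia, Cao and Lü [8] consider random update sets. Elboim, Peres and Peretz [9] use the Dirichlet energy to obtain spectral bounds for Poisson clocks. Amir, Nazarov and Peres [10] note that single-vertex energy minimization converges in every fair order, and they bound the number of rounds for a nonlinear midrange rule. We borrow the Dirichlet energy and the counting of rounds from this literature. In the protocol of [1], however, a robot's position lags behind the values it has received, so a broadcast can increase the energy.

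### 1.2 Contribution

We keep the graph assumptions and controller of [1], and consider all schedules in which every robot transmits infinitely often.

1. We determine exactly which of these schedules guarantee rendezvous under summable noise. In particular, all of them do if the graph contains an odd cycle. If the schedule is also independent of the positions and the noise, the privacy calculation of [1] still applies.
2. For every non-bipartite graph, we determine the worst-case number of rounds needed to halve the noise-free disagreement, up to logarithmic factors and a power of the smallest row sum. The bound does not involve the length of the silences or the number of transmissions in a round.

To our knowledge, neither result was known. Both rest on a nonincreasing sum of absolute residuals, whose decrease controls the increases of the energy.

### 1.3 Organization

Section 2 describes the protocol and the schedules. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The longer proofs are in the appendices.

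### 1.4 Notation

The robots form the vertex set $\mathcal V=\{1,\dots,N\}$, $N\ge2$, of a connected graph $\mathcal G$. Throughout, the weights $A=[a_{ij}]$ satisfy
$$a_{ij}=a_{ji}\ge0,\qquad a_{ii}=0,\qquad d_i:=\sum_j a_{ij}<1.$$
Put $d=\min_i d_i$, $\alpha_i=1-d_i$, $D=\operatorname{diag}(d_i)$ and $P=D^{-1}A$. On $\mathbb R^N$ we use
$$\langle \xi,\zeta\rangle=\sum_i d_i\xi_i\zeta_i,\qquad \|\xi\|^2=\langle \xi,\xi\rangle,\qquad \|\xi\|_1=\sum_i d_i|\xi_i|,$$
and the unweighted maximum norm $\|\cdot\|_\infty$. The matrix $P$ is stochastic and self-adjoint, and $\|P\xi\|_1\le\|\xi\|_1$. Its eigenvalues are $1=\nu_1>\nu_2\ge\dots\ge\nu_N\ge-1$, with $\nu_N<0$ because its trace is zero. Write $\lambda=1-\nu_2$. The identity
$$\langle \xi,(I+P)\xi\rangle=\tfrac12\sum_{i,j}a_{ij}(\xi_i+\xi_j)^2 \tag{1}$$
shows that $\nu_N=-1$ exactly when $\mathcal G$ is bipartite. In that case the kernel of $I+P$ is spanned by the vector $\chi\in\{-1,1\}^N$ that labels the two sides.

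The difference between the largest and smallest entries of a vector is denoted by $\operatorname{osc}$. We write $b_+=\max(b,0)$, and $C$ denotes an absolute constant.

## 2. Problem Formulation

### 2.1 Rendezvous Protocol

Let $S_k\subseteq\mathcal V$ be the set of robots that transmit at time $k$. The sequence $(S_k)_{k\ge0}$ is the *schedule*. The position $x_i(k)\in\mathbb R^2$ and the held value $\tilde x_i(k)$ evolve as in [1]:
$$\tilde x_i(k)=\begin{cases}x_i(k)+v_i(k),& i\in S_k,\\ \tilde x_i(k-1),& i\notin S_k,\end{cases}\qquad
x_i(k+1)=x_i(k)+\sum_j a_{ij}\big(\tilde x_j(k)-x_i(k)\big). \tag{2}$$
The initial state consists of $x(0)$ and $\tilde x(-1)$. *Rendezvous* means that $x_i(k)-x_j(k)\to0$ for all $i,j$. We measure disagreement by the Euclidean diameter $V(k)$ of the $2N$ points $x_i(k)$ and $\tilde x_i(k-1)$.

The noise is *summable* if $\sum_k\max_i|v_i(k)|<\infty$. This holds almost surely for the independent Gaussian noise used in [1],
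$$v_i(k)\sim\mathcal N(0,\sigma_i^2q_i^{2k}I_2),\qquad \sigma_i>0,\quad 0<q_i<1, \tag{3}$$
because the sum has finite expectation.

### 2.2 Fair and Resonant Schedules

**Definition 2.1.** A schedule is *fair* if every robot belongs to infinitely many $S_k$. Its *rounds* are the intervals $[t_n,t_{n+1})$, where $t_0=0$ and $t_{n+1}$ is the least $t$ with $\bigcup_{t_n\le k<t}S_k=\mathcal V$.

**Definition 2.2.** A fair schedule is *resonant* if all of the following hold:

1. The graph $\mathcal G$ is bipartite.
2. For all sufficiently large $k$, either $S_k=\emptyset$ or $S_k=\mathcal V$.
3. The gaps $g_n$ between consecutive times with $S_k\ne\emptyset$ satisfy $\sum_n(1-d)^{g_n}<\infty$.

Deleting an initial segment of a schedule affects neither fairness nor resonance.

### 2.3 Pointwise Maximal Leakage

For privacy statements, the initial positions $x_i(0)\sim\mathcal N(\mu_i,r_iI_2)$ are independent of each other and of the noise, and $\tilde x_i(-1)=\mu_i$. An eavesdropper sees the schedule and all messages up to time $t$. The pointwise maximal leakage (PML) [11], denoted by $\ell_i(t)$, is the logarithm of the essential supremum of the ratio between the posterior and prior densities of $x_i(0)$. Following [1], robot $i$ is *$(\varepsilon_i,\delta_i)$-PML private* if $\mathbb P[\ell_i(t)>\varepsilon_i]\le\delta_i$ for every $t$.

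**Problem 2.3.**

- Which fair schedules bring the system (2) to rendezvous?
- How many rounds can the worst fair schedule require?

## 3. Main Results

We first classify the schedules, then bound the number of rounds, and finally record the consequence for privacy.

### 3.1 Rendezvous Analysis

**Theorem 3.1.** *Consider (2) with a fair schedule.*

*(i) If the schedule is not resonant, then for every initial state and every summable noise sequence, all positions converge to a common point.*

*(ii) For any fixed resonant schedule and any fixed initial state, rendezvous has probability zero under the noise (3).*

*Proof.* See Appendix B. ∎

Part (i) holds for each realization, so the schedule may be chosen by an adversary who knows all positions and all noise values. On a non-bipartite graph, fairness alone suffices. On a bipartite graph, it suffices to add that infinitely often some robot transmits while another is silent, however sparse these occasions are.

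**Remark 3.2.** It matters that a broadcast reaches all neighbors. If links were scheduled separately, each receiver holding the last value it received, then rendezvous could fail on every connected graph.

To see this, take zero noise and keep all links not incident to robot 1 permanently active. Activate the other links only at times $0=\tau_0<\tau_1<\cdots$. After time $\tau_n$, robots $2,\dots,N$ approach $x_1(\tau_n)$ exponentially fast, while robot 1 approaches a convex combination of their positions at $\tau_n$. Start robot 1 at $(1,0)$ and the others at the origin, and choose gaps so long that the approximation errors sum to less than $1/4$. The two groups then trade places forever.

### 3.2 Convergence Time

The next result uses a number $\kappa\in(0,1]$ such that
$$\langle \xi,(I+P)\xi\rangle\ge\kappa\|\xi\|^2\quad\text{whenever $\xi$ is supported in some }S_k. \tag{4}$$
On a non-bipartite graph, $\kappa=1+\nu_N$ works for every schedule. On any graph, $\kappa=1$ works if neighbors never transmit simultaneously.

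**Theorem 3.3.** *Let the schedule be fair and satisfy (4). Put*
$$m=\Big\lceil\log_2\frac{48N}{d\lambda}\Big\rceil,\qquad R=\Big\lceil\frac{C}{d^{3}}\Big(\frac{m^2}{\lambda}+\frac{m^3}{\kappa}\Big)\Big\rceil,$$
*where $C$ is a sufficiently large absolute constant. Then, for every initial state, every noise sequence and every $n$,*
$$V(t_{n+R})\le\tfrac12V(t_n)+2\sum_{t_n\le k<t_{n+R}}\max_i|v_i(k)|.$$

*Proof.* See Appendix C. ∎

The quantities $1/\lambda$ and $1/\kappa$ enter as a sum. This makes the bound nearly optimal for each non-bipartite graph whose row sums are bounded away from zero.

**Corollary 3.4.** *Let $\mathcal G$ be non-bipartite, with absolute relaxation time $T=1/(1-\max\{\nu_2,-\nu_N\})$. Let $R^*$ be the least integer such that, without noise, $V(t_{R^*})\le V(0)/2$ for every fair schedule and every initial state. Then*
$$(T-1)\log2\;\le\;R^*\;\le\;C\,d^{-3}\,T\log^3(NT/d).$$

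*Proof.* The upper bound follows from Theorem 3.3, since $\lambda\ge1/T$ and $1+\nu_N\ge1/T$.

For the lower bound, work in one coordinate. Let $P\phi=\nu\phi$ with $\phi\neq0$ and $|\nu|=1-1/T$, and take $x(0)=\tilde x(-1)=\phi$. Let all robots transmit at times $g-1,2g-1,\dots$ and at no other times, so that $t_n=ng$. For fixed $n$, the held vector $\tilde x(t_n-1)$ tends to $P^n\phi=\nu^n\phi$ as $g\to\infty$. Hence $|\nu|^{R^*}\le1/2$. Finally, $\log(1/|\nu|)\le1/(T-1)$. ∎

**Remark 3.5.** Suppose that robots transmit independently with probabilities $p_i\ge p>0$, as in [1]. The length of a round is a maximum of $N$ geometric variables, with mean at most $1+(1+\log N)/p$. On a non-bipartite graph, the expected noise-free halving time is therefore at most
$$C\,p^{-1}d^{-3}\,T\log^4(NT/d)$$
steps. The contraction estimate in [1] contains a power of $\prod_ip_i$, which is exponentially small in $N$ when all $p_i$ equal a fixed $p<1$.

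### 3.3 Privacy Analysis

Combining Theorem 3.1 with the leakage calculation of [1] lets each robot choose its own silences.

**Corollary 3.6.** *Use the priors of Section 2.3 and the noise (3), with $\rho_i:=\alpha_i^2/q_i^2<1$. Let the schedule be independent of the initial positions and the noise, and almost surely fair and non-resonant. Suppose that robot $i$ is silent before a fixed time $K_i\ge0$. Then rendezvous holds almost surely, and robot $i$ is $(\varepsilon_i,\delta_i)$-PML private whenever*
$$\delta_i\ge e^{-\varepsilon_i}\Big(1+\frac{r_i\rho_i^{K_i}}{\sigma_i^2(1-\rho_i)}\Big).$$

*Proof.* Rendezvous follows from Theorem 3.1. For privacy, condition on the schedule and follow [1, Appendix A]. After known terms are subtracted, a message of robot $j$ at time $k$ becomes $\alpha_j^kx_j(0)+v_j(k)$. Put
$$H=\frac{r_i}{\sigma_i^2}\sum_{k\le t:\ i\in S_k}\rho_i^k.$$
If $H=0$, the leakage is zero. Otherwise, a sufficient statistic for $x_i(0)$ is $Z=x_i(0)+\mathcal N(0,r_iH^{-1}I_2)$, and
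$$\ell_i(t)=\log(1+H)+\frac{|Z-\mu_i|^2}{2r_i(1+H^{-1})}.$$
The last term is exponential with mean one. The conditional probability of $\ell_i(t)>\varepsilon_i$ is thus at most $(1+H)e^{-\varepsilon_i}$. Summing the geometric series from $K_i$ bounds $H$ as required. ∎

**Remark 3.7.** Independent transmissions with probabilities $p_i(k)\to0$ and $\sum_kp_i(k)=\infty$ for every $i$ satisfy these scheduling assumptions on every connected graph. Indeed, for any $i\ne j$, the Borel–Cantelli lemma gives infinitely many times at which $i$ transmits and $j$ does not. For example, $p_i(k)=1/(k+1)$ uses $O(\log k)$ expected messages per robot up to time $k$. We make no privacy claim for schedules that depend on the positions or the noise.

## 4. Numerical Examples

The values in this section come from closed-form expressions.

**An edge and a triangle.** Let $d_i=1/2$ and take zero noise. Let all robots transmit together, starting at time $0$, with gaps $2,3,4,\dots$. For two robots, a gap $g$ multiplies their distance by $1-2^{1-g}$. At transmission times, the distance therefore converges to
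$$\prod_{n\ge1}(1-2^{-n})\approx0.289$$
times its initial value. For a triangle with equal weights, the corresponding factor is $|\tfrac12-\tfrac32\,2^{-g}|\le\tfrac12$, and the robots meet.

**The five-robot network of [1].** Its weights are $a_{12}=a_{13}=a_{34}=0.3$, $a_{23}=0.2$ and $a_{45}=0.5$. Robots 1, 2 and 3 form a triangle, so every fair schedule gives rendezvous under summable noise.

Deleting the link between robots 2 and 3 leaves a path with $d=0.3$. Let all robots transmit together with gaps $g_n=\lceil\beta\log(n+2)\rceil$, where $\beta>0$. Under the noise (3), rendezvous has probability one if $\beta\le1/\log(10/7)\approx2.80$, and probability zero otherwise. In the latter case, inserting infinitely many transmissions by one robot alone restores rendezvous.

## 5. Conclusion

For the protocol of [1] on a connected undirected graph, the resonant schedules are the only fair schedules that can prevent rendezvous under summable noise. On non-bipartite graphs, the absolute relaxation time determines the worst-case noise-free halving time in rounds, up to a factor $O(d^{-3}\log^3(NT/d))$. We do not claim that this factor is optimal. On bipartite graphs, our time bound requires condition (4), although the classification does not.

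## Appendix A. Balance Laws

Here positions are scalar and there is no noise. Write $y(k)=\tilde x(k-1)$ and $z=(x,y)$, and define
$$e=x-y,\qquad f=Py-x,\qquad \Psi(z)=\|e\|_1+\|f\|_1,\qquad \mathcal E(y)=\langle y,(I-P)y\rangle.$$
Thus $e_i$ is the motion that robot $i$ has not yet announced, and $f_i$ is the motion still needed to reach its current target. Note that $e+f=(P-I)y$ and $\mathcal E(y)=\frac12\sum_{i,j}a_{ij}(y_i-y_j)^2$.

Let $\bar y$ be the mean of $y$ with weights $d_i$. We have $\|y-\bar y\|\le\|e+f\|/\lambda$. Together with $\|\xi\|_\infty\le\|\xi\|/\sqrt d$ and $\|\xi\|\le\|\xi\|_1/\sqrt d$, this gives $\|y-\bar y\|_\infty\le\Psi/(d\lambda)$. Also $\|e\|_\infty\le\Psi/d$ and $\lambda\le2$. Hence
$$\operatorname{osc}(z)\le\frac{6\Psi(z)}{d\lambda}. \tag{5}$$

For later use, we allow partial announcements. A *relaxed trajectory* satisfies
$$y(k+1)=y(k)+\Delta(k),\qquad x(k+1)=(I-D)x(k)+DPy(k+1),$$
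where $\Delta_i(k)=\theta_i(k)e_i(k)$ with $\theta_i(k)\in[0,1]$, and $\theta_i(k)=0$ for $i\notin S_k$. The true trajectory has $\theta_i(k)=1$ on $S_k$. All updates are convex combinations, so the intervals $[\min z(k),\max z(k)]$ are nested.

Put $e'=e-\Delta$ and $f'=f+P\Delta$. Then
$$e(k+1)=e'(k)+Df'(k),\qquad f(k+1)=(I-D)f'(k). \tag{6}$$
Define the nonnegative quantities
$$c_i(k)=|e_i'(k)|+d_i|f_i'(k)|-|e_i(k+1)|,$$
$$Q(k)=2\langle\Delta(k),e'(k)\rangle+\langle\Delta(k),(I+P)\Delta(k)\rangle.$$

**Lemma A.1.** *Consider a relaxed trajectory with $z(0)\in[0,1]^{2N}$, and put $\Psi_0=\Psi(z(0))$.*

*(a) We have $\sum_k\|c(k)\|_1\le\Psi_0$.*

*(b) If $k\ge1$ and $e_i(k)f_i(k)<0$, then $2d|f_i(k)|\le c_i(k-1)$.*

*(c) We have $\sum_kQ(k)\le3\Psi_0/d$. Moreover, $\sum_k|\Delta_i(k)f_i(k)|<\infty$ for every $i$, and $\mathcal E(y(k))$ converges.*

*(d) If $1\le t\le k$ and $i\notin S_l$ for $t\le l<k$, then*
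$$\max\big\{|e_i(t)|,\ d\,|e_i(t)+f_i(t)|\big\}\le|e_i(k)|+\sum_{l=t-1}^{k-1}c_i(l).$$

*Proof.* (a) We have $\|e'\|_1=\|e\|_1-\|\Delta\|_1$ and $\|f'\|_1\le\|f\|_1+\|\Delta\|_1$. By (6),
$$\Psi(z(k+1))=\|e'(k)\|_1+\|f'(k)\|_1-\|c(k)\|_1\le\Psi(z(k))-\|c(k)\|_1.$$
Sum over $k$.

(b) The numbers $f_i(k)$ and $f_i'(k-1)$ have the same sign, opposite to that of $e_i(k)$. Therefore (6) gives $|e_i'(k-1)|=|e_i(k)|+d_i|f_i'(k-1)|$. It follows that $c_i(k-1)=2d_i|f_i'(k-1)|\ge2d|f_i(k)|$.

(c) Expanding the energy and using $(I-P)y=-e-f$ gives
$$\mathcal E(y(k+1))-\mathcal E(y(k))=-Q(k)-2\langle\Delta(k),f(k)\rangle. \tag{7}$$
All $|e_i|$ and $|f_i|$ are at most one. At $k=0$, we use $2|\Delta_if_i|\le|e_i|+|f_i|$. If $k\ge1$ and $\Delta_i(k)f_i(k)<0$, then (b) gives $2|\Delta_i(k)f_i(k)|\le c_i(k-1)/d$. By (a),
$$2\sum_{k,i}d_i\big(-\Delta_i(k)f_i(k)\big)_+\le\Psi_0+\Psi_0/d.$$
Since $\mathcal E\geq 0$ and $\mathcal E(y(0))\le\Psi_0$, summing (7) yields
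$$\sum_kQ(k)+2\sum_{k,i}d_i\big(\Delta_i(k)f_i(k)\big)_+\le3\Psi_0/d.$$
In particular, the increments in (7) are absolutely summable.

(d) We have $e_i'(l)=e_i(l)$ for $t\le l<k$, so the sum telescopes:
$$|e_i(k)|+\sum_{l=t-1}^{k-1}c_i(l)=|e_i'(t-1)|+\sum_{l=t-1}^{k-1}d_i|f_i'(l)|.$$
The right side is at least $|e_i'(t-1)|+d_i|f_i'(t-1)|$. By (6), this bounds both $|e_i(t)|$ and $d|e_i(t)+f_i(t)|=d|e_i'(t-1)+f_i'(t-1)|$. ∎

## Appendix B. Proof of Theorem 3.1

It suffices to treat one coordinate. Step 1 shows that a noise-free failure forces resonance. Step 2 adds summable noise, and Step 3 proves the converse.

**Step 1: noise-free trajectories.** Rescale the initial state into $[0,1]^{2N}$, and let $\mathcal E_\infty=\lim_k\mathcal E(y(k))$.

Suppose first that $\mathcal E_\infty=0$. Then $e+f\to0$. If $e_i(k)f_i(k)\ge0$, we have $|f_i(k)|\le|e_i(k)+f_i(k)|$. Otherwise, $|f_i(k)|\le c_i(k-1)/(2d)$. By Lemma A.1(a), it follows that $f\to0$, and hence $e\to0$. By (5) and the nesting of the ranges, $z(k)$ converges to a constant vector.

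Now suppose that $\mathcal E_\infty>0$. We show that the schedule is resonant.

If $\Delta(k)\to0$, apply Lemma A.1(d) with $k$ the first transmission time of $i$ at or after $t$. Since $e_i(k)=\Delta_i(k)$ and $c_i$ is summable, this gives $e(t)+f(t)\to0$, contradicting $\mathcal E_\infty>0$. Thus $\limsup_k\|\Delta(k)\|_\infty>0$. Since $Q(k)\to0$, the matrix $I+P$ is singular. The graph is therefore bipartite, and
$$\Delta(k)=b_k\chi+o(1) \tag{8}$$
for a bounded scalar sequence $b_k$.

Put $b=\sqrt{2\mathcal E_\infty}/\|\chi\|$ and choose
$$0<\eta<\min\big\{db/2,\ \limsup_k\|\Delta(k)\|_\infty\big\}.$$
The set $J=\{k:\|\Delta(k)\|_\infty\ge\eta\}$ is infinite. For large $k\in J$, equation (8) gives $|\Delta_i(k)|\ge\eta/2$ for every $i$. Hence $S_k=\mathcal V$ and $e'(k)=0$. Lemma A.1(c) also gives $f(k)\to0$ along $J$. Consequently, along $J$,
$$(P-I)y(k+1)=f'(k)=-b_k\chi+o(1).$$
Up to a constant vector, $y(k+1)$ thus equals $b_k\chi/2+o(1)$. Its energy is $b_k^2\|\chi\|^2/2+o(1)$. We conclude that $|f_i'(k)|\to b$ along $J$, for every $i$.

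Take a large $k\in J$, and let $k+g$ be the next time at which any robot transmits. By (6),
$$e_i(k+g)=(1-\alpha_i^g)f_i'(k),\qquad f_i(k+g)=\alpha_i^gf_i'(k). \tag{9}$$
Since $1-\alpha_i^g\ge d$, every $|e_i(k+g)|$ exceeds $\eta$. Hence $k+g\in J$, whichever robots transmit then. By induction, every sufficiently late transmission time belongs to $J$ and has $S_k=\mathcal V$.

Finally, choose $i$ with $d_i=d$. For every late gap $g$, equation (9) gives
$$\Delta_i(k+g)f_i(k+g)\ge\tfrac12db^2(1-d)^g.$$
Lemma A.1(c) now implies $\sum_n(1-d)^{g_n}<\infty$. The schedule is resonant.

**Step 2: summable noise.** Fix a fair, non-resonant schedule, and let $\Gamma_k$ be the diagonal indicator matrix of $S_k$. The noise at time $k$ adds
$$\big(A\Gamma_kv(k),\ \Gamma_kv(k)\big) \tag{10}$$
to $z(k+1)$. By linearity, the noisy trajectory is the sum of the noise-free trajectory and the noise-free responses to these impulses. By Step 1, applied to shifted schedules, each response converges to a constant vector. The response to (10) is bounded at all times by $\|v(k)\|_\infty$. Dominated convergence proves (i).

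**Step 3: resonant schedules.** Let $\tau_n$ be the transmission times, with $g_n=\tau_{n+1}-\tau_n$. Choose $n_0$ such that $S_{\tau_n}=\mathcal V$ for $n\ge n_0$ and $\sum_{n\ge n_0}(1-d)^{g_n}<1/4$. Put $\Lambda_n=\operatorname{diag}(\alpha_i^{g_n})$. For $n\ge n_0$,
$$x(\tau_{n+1})=M_nx(\tau_n)+(I-\Lambda_n)Pv(\tau_n),\qquad M_n=\Lambda_n+(I-\Lambda_n)P.$$
The matrix $M_n$ is stochastic, and $M_n\chi=-\chi+2\Lambda_n\chi$.

Replace $v(\tau_{n_0})$ by $v(\tau_{n_0})+\omega\chi$, where $\omega\in\mathbb R$. For $n>n_0$, this changes $x(\tau_n)$ by $\omega\zeta_n$, where $\zeta_{n_0+1}=-(I-\Lambda_{n_0})\chi$ and $\zeta_{n+1}=M_n\zeta_n$. Induction gives
$$\|\zeta_n-(-1)^{n-n_0}\chi\|_\infty\le2\sum_{l=n_0}^{n-1}(1-d)^{g_l}<\tfrac12.$$
Hence $\operatorname{osc}(\zeta_n)\ge1$ for all $n>n_0$. With everything else fixed, at most one value of $\omega$ can give rendezvous. The vector $v(\tau_{n_0})$ has a density and is independent of the remaining noise, so Fubini's theorem proves (ii). ∎

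## Appendix C. Proof of Theorem 3.3

Using (4) directly in the energy estimate would give the product $1/(\lambda\kappa)$. To obtain a sum, we follow the true trajectory with a relaxed one that makes half announcements whenever it can do so and remain close. We then show that $\Psi$ can be halved at the cost of a small perturbation of the state.

In both lemmas below, the schedule is fair and satisfies (4). The true trajectory $z$ is scalar and noise-free, with $z(0)\in[0,1]^{2N}$, and $0<s\le1$. Hats denote quantities of the relaxed trajectory.

**Lemma C.1.** *There are a relaxed trajectory $\hat z$ and sets $B_k\subseteq S_k$ such that $\hat z(0)=z(0)$, $\|\hat z(k)-z(k)\|_\infty\le s$ for all $k$, and*
$$\sum_{k\ge1}\sum_{i\in S_k}d_i\hat e_i(k)^2\le\frac{12\Psi_0}{d\kappa}, \tag{11}$$
$$\sum_{k\ge1}\sum_{i\in S_k\setminus B_k}d_i\hat e_i(k)^2\le\frac{30\Psi_0}{d}, \tag{12}$$
$$\sum_{k\ge1}\sum_{i\in B_k}d_i|\hat e_i(k)|\le\frac{108\Psi_0}{d^2\kappa s}. \tag{13}$$

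*Proof.* Put $u=x-\hat x$ and $w=y-\hat y$. For $i\in S_k$, choose $\theta_i(k)=1/2$ if $|u_i(k)+\hat e_i(k)/2|\le s$, and choose $\theta_i(k)=1$ otherwise. Call $i$ *half* or *full* accordingly. We have
$$w_i(k+1)=u_i(k)+(1-\theta_i(k))\hat e_i(k)\quad(i\in S_k),\qquad u(k+1)=(I-D)u(k)+DPw(k+1), \tag{14}$$
and $w_i$ is unchanged for $i\notin S_k$. By induction, $\|u\|_\infty\le s$ and $\|w\|_\infty\le s$ at all times. Every full robot therefore satisfies
$$\operatorname{sgn}(\hat e_i)\,u_i>s-|\hat e_i|/2. \tag{15}$$

*Proof of (11).* By (4), $\hat Q\ge\kappa\|\hat\Delta\|^2$. Also $|\hat e_i|\le2|\hat\Delta_i|$ on $S_k$. Lemma A.1(c) gives (11). For the true trajectory, the same argument gives
$$\sum_{k\ge1}\sum_{i\in S_k}d_ie_i(k)^2\le\frac{3\Psi_0}{d\kappa}. \tag{16}$$

*Proof of (12).* Let $B_k$ consist of the full robots $i$ for which
$$\sum_{j\text{ full}:\ \hat e_i\hat e_j<0}a_{ij}>d_i/2.$$
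By (1),
$$\hat Q=2\sum_{j\text{ half}}d_j\hat\Delta_j^2+\tfrac12\sum_{i,j}a_{ij}(\hat\Delta_i+\hat\Delta_j)^2.$$
The half robots thus contribute at most $2\hat Q$ to $\sum_id_i\hat e_i^2$.

If $i$ is full and not in $B_k$, at least half of its weight goes to neighbors $j$ that are silent, half, or full with $\hat e_i\hat e_j>0$. For each such neighbor,
$$\hat e_i^2=\hat\Delta_i^2\le2(\hat\Delta_i+\hat\Delta_j)^2+2\hat\Delta_j^2\,\mathbf 1_{\{j\text{ half}\}}.$$
Multiplying by $a_{ij}$ and summing shows that these full robots contribute at most $8\hat Q$. Lemma A.1(c) now gives (12).

*Proof of (13).* Put $\eta=ds/4$ and
$$L_k=\{i\in S_k:\max(|e_i(k)|,|\hat e_i(k)|)\ge\eta\}.$$
We claim that, for $k\ge1$, every $i\in B_k\setminus L_k$ satisfies $\sum_{j\in L_k}a_{ij}\ge3d_i/8$.

By symmetry, assume $\hat e_i(k)>0$. Equations (14) and (15) give
$$\sum_ja_{ij}(s-w_j(k))\le s-u_i(k)<\eta/2\le d_is/8.$$
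All terms on the left are nonnegative, so the neighbors with $w_j(k)\le0$ have total weight below $d_i/8$. Since $i\in B_k$, weight at least $3d_i/8$ goes to full neighbors with $\hat e_j<0$ and $w_j>0$. If such a neighbor were outside $L_k$, then (15) would give
$$e_j-\hat e_j=u_j-w_j<-s+\eta/2\le-7s/8.$$
This contradicts $|e_j-\hat e_j|<2\eta\le s/2$, and proves the claim.

Summing the claim over $i$ gives $\sum_{i\in B_k}d_i\le4\sum_{j\in L_k}d_j$. By (11) and (16),
$$\sum_{k\ge1}\sum_{i\in B_k}d_i\le\frac{60\Psi_0}{d\kappa\eta^2}.$$
The Cauchy–Schwarz inequality and (11) yield (13), since $4\sqrt{720}<108$. ∎

**Lemma C.2.** *Let*
$$R_1=\Big\lceil\frac{126}{d^3}\Big(\frac1{\lambda s}+\frac1{\kappa s^2}\Big)\Big\rceil.$$
*There are $n\in\{1,\dots,R_1\}$ and $z^\circ\in[0,1]^{2N}$ with $\|z^\circ-z(t_n)\|_\infty\le3s$ and $\Psi(z^\circ)\le\Psi_0/2$.*

*Proof.* We first select a round, and then construct $z^\circ$.

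*Selecting the round.* Use the trajectory of Lemma C.1. For $n\ge1$, let $k_i$ be the first transmission time of robot $i$ in $[t_n,t_{n+1})$, and put
$$U_n=\sum_{i:\ i\notin B_{k_i}}d_i\hat e_i(k_i)^2,\qquad X_n=\sum_{i:\ i\in B_{k_i}}d_i|\hat e_i(k_i)|,\qquad W_n=\sum_{l=t_n-1}^{t_{n+1}-2}\|\hat c(l)\|_1.$$
The sums of these quantities over $n$ are bounded by (12), (13) and Lemma A.1(a), respectively.

Write $\hat y=\hat y(t_n)$ and $E_n=\mathcal E(\hat y)$, and let $\bar y$ be the weighted mean of $\hat y$. Then
$$E_n=-\langle\hat y-\bar y,\ \hat e(t_n)+\hat f(t_n)\rangle,\qquad \|\hat y-\bar y\|^2\le E_n/\lambda,\qquad \|\hat y-\bar y\|_\infty\le1.$$
Lemma A.1(d) therefore gives $dE_n\le\sqrt{U_nE_n/\lambda}+X_n+W_n$. By the arithmetic–geometric mean inequality,
$$E_n\le\frac{U_n}{d^2\lambda}+\frac2d(X_n+W_n).$$
Lemma A.1(d) and the inequality $(b-s)_+\le b^2/(4s)$ also give
$$Y_n:=\sum_id_i\big(|\hat e_i(t_n)|-s\big)_+\le\frac1{4s}\sum_id_i\hat e_i(k_i)^2+W_n.$$
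Summing these bounds, and using (11) and $d,\kappa,s\le1$, we obtain
$$\sum_{n\ge1}\Big(\frac{E_n}{4s}+2Y_n\Big)\le\frac{\Psi_0}{d^3}\Big(\frac8{\lambda s}+\frac{63}{\kappa s^2}\Big).$$
Hence some $n\le R_1$ satisfies
$$\frac{E_n}{4s}+2Y_n\le\frac{\Psi_0}2. \tag{17}$$

*Constructing the state.* For this $n$, let $h$ minimize $\mathcal E$ subject to $\|h-\hat y\|_\infty\le s$. This is a discrete double obstacle problem; see [12] for the classical theory. Truncation to $[0,1]$ preserves the constraint and does not increase the energy, so we may take $h\in[0,1]^N$.

By optimality, $\hat y_i-h_i=s$ wherever $((I-P)h)_i>0$, and $\hat y_i-h_i=-s$ wherever $((I-P)h)_i<0$. Thus
$$s\|(I-P)h\|_1=\langle(I-P)h,\hat y-h\rangle\le\sqrt{\mathcal E(h)E_n}-\mathcal E(h)\le E_n/4.$$
Let $x_i^\circ$ be the point nearest to $h_i$ within distance $2s$ of $\hat x_i(t_n)$. Then $x_i^\circ\in[0,1]$ and $|x_i^\circ-h_i|\le(|\hat e_i(t_n)|-s)_+$. The state $z^\circ=(x^\circ,h)$ lies within $3s$ of $z(t_n)$, and (17) gives
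$$\Psi(z^\circ)\le2\|x^\circ-h\|_1+\|(I-P)h\|_1\le2Y_n+\frac{E_n}{4s}\le\frac{\Psi_0}2.\qquad∎$$

**Proof of Theorem 3.3.** By shifting the schedule, we may take $n=0$. First consider a scalar, noise-free trajectory with $z(0)\in[0,1]^{2N}$, so that $\Psi_0\le2N$. Put $s=1/(24m)$.

Apply Lemma C.2, restart the dynamics from $z^\circ$ with the remaining schedule, and repeat until the lemma has been used $m$ times. The noise-free dynamics are nonexpansive in the maximum norm, so the approximation errors add. After at most $mR_1$ rounds, the true state is within $3ms=1/8$ of a state with
$$\Psi\le2N\,2^{-m}\le d\lambda/24.$$
By (5), that state has oscillation at most $1/4$. The true state therefore has oscillation at most $1/2$, then and at all later times. For a suitable absolute constant $C$, we have $mR_1\le R$. By rescaling, every scalar noise-free trajectory halves its oscillation within $R$ rounds.

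Applying this to the projection onto each unit vector in $\mathbb R^2$ gives $V(t_R)\le V(0)/2$ without noise. Finally, the response to the impulse (10) moves each of the $2N$ points by at most $\max_i|v_i(k)|$. It changes their diameter by at most twice this amount. Summing over $k<t_R$ completes the proof. ∎

## References

[1] L. Liu, Y. Kawano and M. Cao. A randomized scheduling framework for privacy-preserving multi-robot rendezvous given prior information. arXiv:2512.05053, 2025.

[2] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2, 1969.

[3] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[4] V. D. Blondel, J. M. Hendrickx, A. Olshevsky and J. N. Tsitsiklis. Convergence in multiagent coordination, consensus, and flocking. *IEEE Conference on Decision and Control*, 2005.

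[5] F. Xiao and L. Wang. Asynchronous consensus in continuous-time multi-agent systems with switching topology and time-varying delays. *IEEE Transactions on Automatic Control*, 53, 2008. arXiv:math/0611932.

[6] A. Nedić and A. Ozdaglar. Convergence rate for consensus with delays. *Journal of Global Optimization*, 47, 2010.

[7] A. Olshevsky, I. Ch. Paschalidis and A. Spiridonoff. Fully asynchronous push-sum with growing intercommunication intervals. arXiv:1802.08634, 2018.

[8] Y. Chen, W. Xia, M. Cao and J. Lü. Random asynchronous iterations in distributed coordination algorithms. arXiv:1804.10554, 2018.

[9] D. Elboim, Y. Peres and R. Peretz. The asynchronous DeGroot dynamics. arXiv:2209.05764, 2022.

[10] G. Amir, F. Nazarov and Y. Peres. Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$. arXiv:2508.19411, 2025.

[11] S. Saeidian, G. Cervia, T. J. Oechtering and M. Skoglund. Pointwise maximal leakage. *IEEE Transactions on Information Theory*, 69, 2023.

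[12] D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.
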